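# Minimax estimation of the noise covariance in functional linear regression with discretely observed inputs and outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the noise covariance operator of a functional linear model, and its trace, can be estimated when the input and output curves are observed with error at $m$ and $p$ random points. The covariance of the input is unknown. Upper and lower bounds with the same exponents are proved for all $m,p\ge2$. They give necessary and sufficient conditions for $\sqrt n$-consistent estimation of the trace. For a moderately smooth kernel, two points per curve yield asymptotically normal test statistics. For a rough kernel, the unknown input covariance costs a power of $n$.

*Keywords:* functional linear regression, functional response, noise covariance operator, sparse design, minimax rate

## 1. Introduction

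Let $X$ and $Y$ be centered random curves on $[0,1]$, linked by the model

$$Y(t)=\int_0^1\mathcal S(t,t')X(t')\,dt'+\varepsilon(t),\qquad\text{that is,}\qquad Y=SX+\varepsilon, \tag{1}$$

with $\varepsilon$ independent of $X$. Our targets are the covariance operator $\Gamma_\varepsilon$ of the noise and its trace $\sigma_\varepsilon^2$. The first is needed to build tests, and the second governs the prediction error [2]. For fully observed curves, Crambes, Hilgert and Manrique [1] proposed a plug-in estimator and a bias-corrected one, and proved that both are asymptotically unbiased. They left open whether the correction helps.

In longitudinal studies the curves are not available. For $n$ independent subjects one records

$$Z_{iq}=X_i(T_{iq})+e_{iq}\quad(q\le m),\qquad Z'_{iq}=Y_i(T'_{iq})+e'_{iq}\quad(q\le p). \tag{2}$$

The times are uniform on $[0,1]$, and each of the two families of errors is i.i.d. and centered. Times and errors are independent of each other and of the curves. When $m$ is bounded, no residual curve can be recovered, even if $S$ is known.

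This paper finds the minimax exponents in scheme (2), from two points per curve to dense sampling. Besides $n^{-1/2}$, three terms can limit the estimation of $\sigma_\varepsilon^2$. One comes from the unknown covariance $\Gamma$ of $X$, one from the joint sampling of both curves, and one from the separation of $\varepsilon$ from the measurement error.

Yao, Müller and Wang [3] studied scheme (2) and introduced the coefficient of determination $1-\sigma_\varepsilon^2/\mathbb E\|Y\|^2$. Rates for the slope and for prediction from discrete data were obtained in [4], and minimax rates by Yan and Yao [5, 6]. To our knowledge, no minimax result for $\Gamma_\varepsilon$ or $\sigma_\varepsilon^2$ is available in this scheme. For fully observed vectors, Verzelen and Gassiat [7] and Kong and Valiant [8] showed that an unknown design covariance makes variance estimation harder. A factor $e^{-C\sqrt{\log n}}$ like the one found below occurs in the lower bound of Aronow and Lopatto [9] for nonparametric regression.

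Our estimator uses three sub-samples, as does the corrected estimator of [1]. It combines the undersmoothing of Bickel and Ritov [10], the double cross-fitting of Newey and Robins [11], and a stochastic gradient recursion of growing dimension, as in Zhang and Simon [12]. The main lower bound hides $\sigma_\varepsilon^2$ in a product of random rotations, in the spirit of the Forrelation problem [13]. We show that information contracts at each rotation. The use of a transport inequality to obtain such a contraction follows Raginsky [14].

Section 2 constructs a nearly unbiased estimator of $S$. Section 3 contains the estimators of $\Gamma_\varepsilon$ and $\sigma_\varepsilon^2$ and the main results. Section 4 works out an example, and Section 5 gives the proofs.

## 2. Estimation of $S$

### 2.1. Preliminaries

Let $H=\mathbb L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_4$ for moment norms. Fix an orthonormal basis $(\varphi_j)$ of $H$ such that

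$$|\varphi_j|\le\sqrt2,\qquad\Big\|\sum_{L<j\le2L}(\varphi_j^2-1)\Big\|^2\le L\quad\text{for all }L\ge1.$$

The trigonometric basis and the basis $\sqrt2\sin((j-\frac12)\pi t)$ both qualify.

For $f\in H$ and a Hilbert–Schmidt operator $B$, identified with its kernel, put

$$\hat X(f)=\frac1m\sum_qZ_qf(T_q),\qquad \hat X[B]=\frac1{m(m-1)}\sum_{q\ne q'}Z_qZ_{q'}B(T_q,T_{q'}).$$

Given the curves, these have means $\langle X,f\rangle$ and $\langle X,BX\rangle$. Define $\hat Y(f)$ and $\hat Y[B]$ in the same way. The subject index is omitted when it plays no role.

### 2.2. Assumptions

Fix $\alpha>1$, $s\ge\alpha/2$, $u>1/2$, $0<a_-<a_+$ and $K\ge12$. Set

$$\xi_j=j^{\alpha/2}\langle X,\varphi_j\rangle,\qquad A=\mathbb E[\xi\xi^\top],\qquad\theta_{lj}=j^{-\alpha/2}\langle S\varphi_j,\varphi_l\rangle,$$

so that $\langle SX,\varphi_l\rangle=\sum_j\theta_{lj}\xi_j$.

**(A.1)** $a_-I\le A\le a_+I$ on $\ell^2$.

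**(A.2)** $\sum_{l,j}(j^{2s}+l^{2u})\theta_{lj}^2\le K$.

**(A.3)** $\mathbb E\langle F,f\rangle^4\le K(\mathbb E\langle F,f\rangle^2)^2$ for $F\in\{X,\varepsilon\}$ and $f\in H$. The fourth moments of $\varepsilon(t)$, $e$ and $e'$ are at most $K$.

**(A.4)** The variance of $e'$ is known, and normalized to $1$.

**(A.5)** $\sum_ll^{2u}\langle\Gamma_\varepsilon\varphi_l,\varphi_l\rangle\le K$.

Assumption (A.1) is a link condition of the type used in [15]. The eigenvalues of $\Gamma$ are of order $j^{-\alpha}$, its eigenfunctions are unknown, and no eigenvalue gap is needed. By (A.2), the kernel has smoothness $s-\alpha/2$ in the input variable, and $SX$ has smoothness $u$. For $s=\alpha/2$, the first condition only bounds $\|S\|_{HS}$.

Let $\mathcal P_1$ be the class of laws satisfying (A.1)–(A.4). Let $\mathcal P_2$ be the class satisfying (A.1)–(A.3) and (A.5), in which the variance of $e'$ is unknown. Positive constants $c,C$ depend only on $\alpha,s,u,a_\pm,K$. Throughout, $n$ exceeds such a constant and $m,p\ge2$ are arbitrary. For the estimators, we discard up to five subjects so that $6$ divides $n$.

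### 2.3. Construction of the estimator of $S$

For a sequence $x$, let $\chi_x=\sum_jj^{\alpha/2}x_j\varphi_j$. Define $\hat\xi$ and $\hat A$ by $x^\top\hat\xi=\hat X(\chi_x)$ and $x^\top\hat Ay=\hat X[\chi_x\otimes\chi_y]$. For real $k>0$, let $P_k$ be the projection on the coordinates $j\le k$, and put

$$w(k)=1+k^\alpha/m,\qquad|x|_w^2=\sum_jw(j)x_j^2,\qquad|x|_A^2=x^\top Ax.$$

Since $2s\ge\alpha$, the function $w(k)k^{-2s}$ is nonincreasing, and is at most $2$ for $k\ge1$.

A *response* is a real variable $U$ attached to each subject, such that $(X,U)$ is independent of $(T_q,e_q)_q$. Put

$$\theta_U=A^{-1}\mathbb E[U\xi],\qquad\mathcal N(U)^2=\|U\|_4^2+\sum_jj^{2s}\theta_{U,j}^2.$$

The responses $\langle Y,f\rangle$ and $\hat Y(f)$ both satisfy $\chi_{\theta_U}=S^*f$. Estimating $S$ thus amounts to estimating $\theta_U$. We use updates of the form

$$x^+=x+\frac\eta N\sum_iP_k\big(U_i\hat\xi_i-\hat A_ix\big), \tag{3}$$

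where the sum runs over $N$ subjects not used before.

*Basic estimator.* Let $0<\delta\le\delta_0$, where $\delta_0$ is a small constant, and define $\kappa_t$ by $\kappa_tw(\kappa_t)^2=\delta t$. Start from $x_0=0$. For $t=1,\dots,n/3$, apply (3) with $N=1$, $k=\kappa_t$ and $\eta=8s/(a_-t)$. We write $\kappa$ for the last value of $\kappa_t$.

*Refined estimator of order $r\ge1$.* Run the basic recursion with $\delta=\delta_0$ for $n/6$ steps. Then apply (3) $r$ more times, with $N=\lfloor n/(6r)\rfloor$, $k=e^r\kappa$ and $\eta=1/a_+$.

In both cases the output is denoted by $x_U$. It is tuned for small bias rather than small prediction error.

## 3. Estimation of $\Gamma_\varepsilon$ and its trace

### 3.1. The estimators

Write $Y_l=\langle Y,\varphi_l\rangle$ and $Q(U,V)=\theta_U^\top A\theta_V$. Then $\sigma_\varepsilon^2=\mathbb E\|Y\|^2-\sum_lQ(Y_l,Y_l)$.

Split the sample into three equal parts. Compute $x=x_U$ on the first part and $y=x_V$ on the second. On the third, average

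$$M_i(x,y)=U_i\,y^\top\hat\xi_i+V_i\,x^\top\hat\xi_i-x^\top\hat A_iy.$$

Let $\hat Q(U,V)$ be the mean of this quantity over the three cyclic permutations of the parts. Our estimators are

$$\hat\Gamma_\varepsilon(f,g)=\frac1n\sum_i\hat Y_i[f\otimes g]-\hat Q\big(\hat Y(f),\hat Y(g)\big),\qquad
\hat\sigma_\varepsilon^2=\hat E-\sum_{l\le L}\hat Q\big(\hat Y(\varphi_l),\hat Y(\varphi_l)\big). \tag{4}$$

In $\mathcal P_1$ we take $\hat E=(np)^{-1}\sum_{i,q}(Z'_{iq})^2-1$. In $\mathcal P_2$ we take $\hat E=n^{-1}\sum_i\hat Y_i[\Pi_{L'}]$, where $\Pi_{L'}$ projects on $\varphi_1,\dots,\varphi_{L'}$. The parameters $\delta,r,L,L'$ are specified in the proofs.

### 3.2. The minimax rate for the trace

Set $\mu=(2\alpha+1)/(4s)$, $\nu=1/(4u)$ and

$$\psi_X=(nm^2)^{-\frac1{2\mu}},\qquad\psi_{XY}=(nmp)^{-\frac1{1+\mu+\nu}},\qquad\psi_Y=(np^2)^{-\frac1{2+2\nu}}.$$

As $\psi_{XY}^{1+\mu+\nu}=\psi_X^\mu\psi_Y^{1+\nu}$, the middle rate lies between the other two. Put

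$$D=\max(1,\sqrt n\,\psi_X),\qquad D'=\max\Big(1,\frac{\psi_X}{n^{-1/2}+\psi_Y}\Big).$$

Let $\mathcal R(\mathcal P)=\inf\sup_{\mathcal P}\|\tilde\sigma^2-\sigma_\varepsilon^2\|_2$, the infimum being over all estimators $\tilde\sigma^2$ based on (2).

**Theorem 3.1.** *For all $m,p\ge2$,*

$$c\Big(n^{-1/2}+\psi_{XY}+\psi_Xe^{-C\sqrt{\log D}}\Big)\le\mathcal R(\mathcal P_1)\le C\Big(n^{-1/2}+\psi_{XY}+\psi_Xe^{-c\sqrt{\log D'}}\Big).$$

*The same bounds hold for $\mathcal R(\mathcal P_2)$ with $\psi_Y$ in place of $\psi_{XY}$. The upper bounds are attained by (4). The lower bounds already hold for Gaussian curves and errors.*

Since $De^{-C\sqrt{\log D}}\to\infty$ as $D\to\infty$, the parametric region is determined exactly.

**Corollary 3.1.** *Along any sequence $(m_n,p_n)$:*

1. *$\mathcal R(\mathcal P_1)=O(n^{-1/2})$ if and only if $m^2\gtrsim n^{\mu-1}$ and $(mp)^2\gtrsim n^{\mu+\nu-1}$;*
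2. *$\mathcal R(\mathcal P_2)=O(n^{-1/2})$ if and only if $m^2\gtrsim n^{\mu-1}$ and $p^2\gtrsim n^\nu$.*

*In particular, two points per curve suffice in $\mathcal P_1$ if and only if $\mu+\nu\le1$.*

### 3.3. Estimation of the operator and tests

**Theorem 3.2.** *The minimax root mean square risk for $\Gamma_\varepsilon$ in Hilbert–Schmidt norm over $\mathcal P_2$ lies between*

$$c\Big(n^{-1/2}+(np)^{-\frac u{2u+1}}+\psi_Xe^{-C\sqrt{\log D}}\Big)\quad\text{and}\quad C\Big(n^{-1/2}+\Big(\frac{np}{\log n}\Big)^{-\frac u{2u+1}}+\psi_X\Big).$$

The middle term is the rate for estimating a covariance from sampled curves [16]. A single entry of $\Gamma_\varepsilon$ does not incur it.

**Theorem 3.3.** *Fix a law satisfying (A.1)–(A.3) and bounded functions $f,g$. Assume $m^2/n^{\mu-1}\to\infty$. For a suitable sequence $\delta\to0$, the basic estimator satisfies $\|\hat\Gamma_\varepsilon(f,g)-n^{-1}\sum_i\Xi_i\|_2=o(n^{-1/2})$, where*

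$$\Xi=\hat Y[f\otimes g]-\hat Y(f)\hat X(S^*g)-\hat Y(g)\hat X(S^*f)+\hat X[S^*f\otimes S^*g].$$

*If $m,p$ are fixed, or if both tend to infinity, then $\sqrt n(\hat\Gamma_\varepsilon(f,g)-\langle\Gamma_\varepsilon f,g\rangle)$ has a centered normal limit. Its variance is $\operatorname{Var}\Xi$ in the first case and $\operatorname{Var}(\langle\varepsilon,f\rangle\langle\varepsilon,g\rangle)$ in the second. It is consistently estimated by the empirical variance of the $n$ summands of $\hat\Gamma_\varepsilon(f,g)$.*

This gives confidence intervals, and tests that two features of $Y$ are uncorrelated given the unobserved curve $X$. They apply with $m=p=2$ as soon as $s-\alpha/2>1/4$.

### 3.4. Comments on the results

*The unknown covariance.* The lower bound involving $\psi_X$ is proved for the single entry $\langle\Gamma_\varepsilon\varphi_2,\varphi_2\rangle$. If $\Gamma$ were known, one could apply $(P_kAP_k)^{-1}P_k$ to independent averages of $U\hat\xi$ and $V\hat\xi$ to get $x$ and $y$. By Lemma 5.1, $x^\top Ay$ would have bias $O(k^{-2s})$ and variance $O(n^{-1}+kw(k)^2n^{-2})$. An entry could then be estimated at the rate $n^{-1/2}+(nm)^{-1/(1+\mu)}$. This beats $\psi_X$ by a power of $n$ whenever $D$ grows like a power of $n$.

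*Bias correction.* The expected squared residual of a fitted model on new data exceeds $\sigma_\varepsilon^2$ by the excess prediction risk. For scalar outputs and sparse inputs, the optimal rate for that risk in [5] reads $(nm)^{-2s/(2s+\alpha+1)}$ in our notation. It is polynomially larger than $\psi_X$ if $s>\alpha/2$ or if $m$ grows polynomially.

*Sharpness and scope.* Theorem 3.1 is sharp up to constants when $\psi_X$ is not the leading term. When $\psi_X$ dominates by a power of $n$, the risk is $\psi_X\exp\{-\Theta(\sqrt{\log n})\}$, so the exponential factor belongs to the true rate. We do not identify the constant in this exponent, nor remove the logarithm in Theorem 3.2. The tuning depends on the parameters of the class.

## 4. An example

Take $\alpha=2$ and $\varphi_j(t)=\sqrt2\sin((j-\frac12)\pi t)$. If $a_-\le\pi^{-2}$ and $a_+\ge4\pi^{-2}$, then (A.1) covers the Brownian input used in [1]. For $u=1$, Corollary 3.1 gives the following conditions for $\sqrt n$-estimation of $\sigma_\varepsilon^2$.

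| Kernel smoothness $s-1$ | In $\mathcal P_1$ | In $\mathcal P_2$ |
|---|---|---|
| $0$ | $m\gtrsim n^{1/8}$ and $mp\gtrsim n^{1/4}$ | $m\gtrsim n^{1/8}$ and $p\gtrsim n^{1/8}$ |
| $1/4$ | $mp\gtrsim n^{1/8}$ | $p\gtrsim n^{1/8}$ |
| $2/3$ or more | $m=p=2$ suffices | $p\gtrsim n^{1/8}$ |

In the first row with $m$ bounded, the minimax rate for $\langle\Gamma_\varepsilon\varphi_2,\varphi_2\rangle$ is $n^{-2/5+o(1)}$, however densely $Y$ is observed. With $\Gamma$ known, $n^{-4/9}$ is attainable.

## 5. Proofs

### 5.1. Proof of Theorem 3.1: upper bounds

We need five lemmas. Put $\bar X(t)=X(t)^2+\operatorname{Var}e$ and $\bar Y(t)=Y(t)^2+\operatorname{Var}e'$.

**Lemma 5.1.** *For almost every $t$, $\mathbb E\bar X(t)^2\le C$. With variances taken conditionally on the curves,*

$$\operatorname{Var}\hat X(f)\le\frac1m\int\bar Xf^2,\qquad
\mathbb E\operatorname{Var}\hat X[B]\le C\Big(\frac{\mathbb E\|BX\|^2+\mathbb E\|B^*X\|^2}m+\frac{\|B\|_{HS}^2}{m^2}\Big). \tag{5}$$

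*The same holds for $Y$, with $p$ in place of $m$. For every response $U$,*

$$\mathbb E(Ux^\top\hat\xi)^2\le C\|U\|_4^2|x|_w^2,\qquad\mathbb E(x^\top\hat Ay)^2\le C|x|_w^2|y|_w^2. \tag{6}$$

*Proof:* By (A.1), (A.3) and Fatou's lemma, $\|X(t)\|_4^2\le C\sum_jj^{-\alpha}$. Likewise $\|SX(t)\|_4\le C\sum_l(\sum_j\theta_{lj}^2)^{1/2}\le C$, because $u>1/2$. This bounds $\mathbb E\bar X(t)^2$ and $\mathbb E\bar Y(t)^2$. By independence of $X$ and $\varepsilon$, we also have $\|\langle Y,f\rangle\|_4\le C\|\langle Y,f\rangle\|_2$.

The first bound in (5) is immediate. For the second, replace $B$ by its symmetric part. Hoeffding's formula for a U-statistic bounds the conditional variance by

$$\frac Cm\int\bar X\,(BX)^2+\frac C{m^2}\iint\bar X(t)\bar X(t')B(t,t')^2\,dt\,dt'.$$

Take expectations, using the Cauchy–Schwarz inequality and $\|BX(t)\|_4\le C\|BX(t)\|_2$. The proof for $Y$ is the same. Finally, (6) follows from (5), (A.3) and the identity $|x|_w^2=|x|^2+\|\chi_x\|^2/m$. $\square$

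In the next two lemmas, $\mathcal N(U)\le1$ and $\theta=\theta_U$. For a random vector $x$ in the range of $P_k$, $k\ge1$, let $\beta(x)=|\mathbb Ex-\theta|_A^2$ and let $\Lambda(x)$ be the largest eigenvalue of its covariance. Separating the coordinates $j\le k$ from the others gives

$$\mathbb E|x-\theta|_w^2\le C\vartheta(x),\qquad\vartheta(x):=w(k)\big(\beta(x)+k^{-2s}+k\Lambda(x)\big). \tag{7}$$

**Lemma 5.2.** *If $\eta\le1/a_+$, the update (3) satisfies*

$$\beta(x^+)\le(1-a_-\eta)\beta(x)+a_-\eta\,a_+k^{-2s},$$

$$\Lambda(x^+)\le(1-a_-\eta)\Lambda(x)+C\eta^2w(k)(1+\vartheta(x))/N.$$

*Proof:* Let $z=P_kA(\theta-\mathbb Ex)$, so that $\mathbb Ex^+=\mathbb Ex+\eta z$. Then

$$\beta(x^+)=\beta(x)-2\eta|z|^2+\eta^2|z|_A^2\le\beta(x)-\eta|z|^2.$$

Let $\theta^*$ be the $A$-orthogonal projection of $\theta$ on the range of $P_k$. We have $z=P_kAP_k(\theta^*-\mathbb Ex)$, hence $|z|^2\ge a_-(\beta(x)-|\theta-\theta^*|_A^2)$. Also $|\theta-\theta^*|_A^2\le|\theta-P_k\theta|_A^2\le a_+k^{-2s}$. The first bound follows.

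Next, $x^+-\mathbb Ex^+$ is the sum of $(I-\eta P_kAP_k)(x-\mathbb Ex)$ and a term that is centered given $x$. By (6), this term has variance at most $C\eta^2w(k)(1+\mathbb E|x|_w^2)/N$ in each unit direction. Conclude with (7) and $|\theta|_w^2\le2$. $\square$

**Lemma 5.3.** *Let $\kappa\ge1$. The basic estimator has $\beta\le C\kappa^{-2s}$ and $\Lambda\le Cw(\kappa)/n$. The refined estimator has $\beta\le C\kappa^{-2s}e^{-cr}$ and $\Lambda\le e^{Cr^2}w(\kappa)/n$.*

*Proof:* We show by induction that $\beta(x_t)\le2a_+\kappa_t^{-2s}$. If $\kappa_t<1$, then $x_t=0$ and this is clear. Otherwise $t\ge1/\delta_0$, so $\eta\le1/a_+$ for small $\delta_0$. As $\kappa_t/t$ is nonincreasing,

$$\kappa_{t-1}^{-2s}\le(1-1/t)^{-2s}\kappa_t^{-2s}\le(1-2s/t)^{-1}\kappa_t^{-2s}.$$

Since $(1-8s/t)/(1-2s/t)\le1-6s/t$, Lemma 5.2 gives

$$\beta(x_t)\le a_+\kappa_t^{-2s}\big[2(1-6s/t)+8s/t\big]\le2a_+\kappa_t^{-2s}.$$

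It follows that $w(\kappa_t)\beta(x_{t-1})\le C$ when $\kappa_t\ge1$. Using $\kappa_tw(\kappa_t)^2=\delta t$, we get

$$\Lambda(x_t)\le\Big(1-\frac{8s-C\delta}t\Big)\Lambda(x_{t-1})+\frac{Cw(\kappa_t)}{t^2}.$$

For small $\delta_0$ we have $8s-C\delta\ge2$, and induction yields $\Lambda(x_t)\le Cw(\kappa_t)/t$.

During the $r$ additional steps, $\beta$ stays below $C\kappa^{-2s}$. It ends below $C\kappa^{-2s}[(1-a_-/a_+)^r+e^{-2sr}]$. Moreover $w(k)\le e^{\alpha r}w(\kappa)$ and $kw(k)^2\le e^{(2\alpha+1)r}n$. Each step therefore gives $\Lambda(x^+)\le e^{Cr}(\Lambda(x)+w(\kappa)/n)$, and we iterate this $r$ times. $\square$

By (6), $M_i(\theta_U,\theta_V)$ has mean $Q(U,V)$ and second moment at most $C\mathcal N(U)^2\mathcal N(V)^2$. It remains to control

$$R=\hat Q(U,V)-\frac1n\sum_iM_i(\theta_U,\theta_V).$$

**Lemma 5.4.** *Let $\mathcal N(U),\mathcal N(V)\le1$ and $\kappa\ge1$. For the basic estimator,*

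$$|\mathbb ER|\le C\kappa^{-2s},\qquad\operatorname{Var}R\le C\big(\delta+w(\kappa)\kappa^{-2s}\big)/n.$$

*For the refined estimator, $|\mathbb ER|\le C\kappa^{-2s}e^{-cr}$ and $\operatorname{Var}R\le e^{Cr^2}/n$. In both cases $\mathbb ER$ depends on $U,V$ only through $\theta_U,\theta_V$. If $\theta_U=\theta_V=0$, then $\mathbb E\hat Q(U,V)^2$ is at most $C\delta/n$ and $e^{Cr^2}/n$ respectively.*

*Proof:* It suffices to treat one permutation of the three parts. Put $z=x-\theta_U$ and $z'=y-\theta_V$, which are independent. Given them, the differences $M_i(x,y)-M_i(\theta_U,\theta_V)$ on the third part are i.i.d. with mean $-z^\top Az'$. By (6), their second moment is at most

$$C\big(|z|_w^2+|z'|_w^2+|z|_w^2|z'|_w^2\big). \tag{8}$$

Let $\beta,\Lambda,\vartheta$ be common bounds for $x$ and $y$, and let $k$ be their final dimension. Then $\mathbb ER=-(\mathbb Ez)^\top A\,\mathbb Ez'$ is at most $\beta$ in absolute value. By (3), it involves the responses only through $\theta_U$ and $\theta_V$. Expanding $z$ and $z'$ around their means gives

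$$\operatorname{Var}R\le C\big[(\vartheta+\vartheta^2)/n+\beta\Lambda+k\Lambda^2\big].$$

Now insert Lemma 5.3. If $\theta_U=\theta_V=0$, then $x$ and $y$ are centered and $R=\hat Q(U,V)$. In that case we may take $\beta=0$ and $\vartheta=kw(k)\Lambda$. $\square$

The last lemma passes from scalar responses to sampled output curves.

**Lemma 5.5.** *Suppose $\|\hat Q(U,V)-Q(U,V)\|_2\le\rho_1\mathcal N(U)\mathcal N(V)$ for all responses, and that this holds with $\rho_2$ when $\theta_U=\theta_V=0$. Then*

$$\Big\|\sum_{l\le L}\hat Q\big(\hat Y(\varphi_l),\hat Y(\varphi_l)\big)-\sum_{l\ge1}Q(Y_l,Y_l)\Big\|_2\le C\Big(\rho_1+\rho_2\frac{\sqrt L}p+L^{-2u}\Big). \tag{9}$$

*Proof:* The update (3) is linear in the responses. Hence $\hat Q(U,V)=\sum_{i\ne i'}G_{ii'}U_iV_{i'}$, where $G$ depends only on the input data. Symmetrizing $G$ preserves the hypotheses and the sum in (9), so we take $G$ symmetric.

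Let $\zeta_i=\sum_{l\le L}(\hat Y_i(\varphi_l)-Y_{il})\varphi_l$ and $F_i=\sum_{i'\neq i}G_{ii'}\Pi_LY_{i'}$. The first sum in (9) equals

$$\sum_{l\le L}\hat Q(Y_l,Y_l)+2\sum_i\langle\zeta_i,F_i\rangle+\sum_{i\ne i'}G_{ii'}\langle\zeta_i,\zeta_{i'}\rangle.$$

We have $\sum_l\mathcal N(Y_l)^2\le C$ and $\sum_{l>L}Q(Y_l,Y_l)\le CL^{-2u}$. So the first term has error at most $C(\rho_1+L^{-2u})$.

Given the curves and the input data, the $\zeta_i$ are independent and centered. Let $\varsigma_i$ be independent random signs, and define the responses $U_i^t=\varsigma_i\bar Y_i(t)^{1/2}$ and $V_i^t=\Pi_LY_i(t)$. By (5),

$$\mathbb E\Big(\sum_i\langle\zeta_i,F_i\rangle\Big)^2\le\frac1p\int\mathbb E\sum_i\bar Y_i(t)F_i(t)^2\,dt=\frac1p\int\mathbb E\,\hat Q(U^t,V^t)^2\,dt.$$

This is at most $C\rho_1^2$, because $\theta_{U^t}=0$, $\mathcal N(U^t)\le C$ and $\int\mathcal N(V^t)^2dt\le C$.

By (5) again, the conditional covariance of $\zeta_i$ is at most $p^{-1}\Pi_L\bar Y_i\Pi_L$, where $\bar Y_i$ acts by multiplication. This operator has Hilbert–Schmidt norm at most $\sqrt{2L}\|\bar Y_i\|/p$. With $U_i=\varsigma_i\|\bar Y_i\|^{1/2}$, the third term thus has second moment at most

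$$\frac{4L}{p^2}\,\mathbb E\sum_{i\ne i'}G_{ii'}^2\|\bar Y_i\|\|\bar Y_{i'}\|=\frac{2L}{p^2}\,\mathbb E\,\hat Q(U,U)^2\le\frac{CL\rho_2^2}{p^2}.\qquad\square$$

We now prove the upper bounds. In $\mathcal P_1$, $\hat E$ estimates $\mathbb E\|Y\|^2$ with error $O(n^{-1/2})$. In $\mathcal P_2$, by (5) and (A.5), its error is at most $C(n^{-1/2}+L'^{-2u}+\sqrt{L'/n}/p)$. For $L'=\lceil\psi_Y^{-1/(2u)}\rceil$ this is $O(n^{-1/2}+\psi_Y)$.

Put $\psi=n^{-1/2}+\psi_X+\psi_{XY}$. Use the basic estimator with $\kappa=c_0\psi^{-1/(2s)}$ and $L=\lceil\psi^{-1/(2u)}\rceil$. For a small constant $c_0$,

$$\delta=\frac{3\kappa w(\kappa)^2}n\le\frac{6c_0}n\Big(\psi^{-1/(2s)}+\frac{\psi^{-2\mu}}{m^2}\Big)\le12c_0\le\delta_0.$$

Lemma 5.4 gives $\rho_1\le C\psi$ and $\rho_2^2\le C\delta/n$. Since $1/(2s)+1/(2u)<2$,

$$\frac{\rho_2^2L}{p^2}\le C\Big(\frac{\psi^{-2}}{n^2}+\frac{\psi^{-2\mu-2\nu}}{(nmp)^2}\Big)\le C\psi^2.$$

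So (9) is $O(\psi)$. As $\psi_{XY}\le\max(\psi_X,\psi_Y)$, both upper bounds follow when $D'$ is below any fixed constant.

For larger $D'$, use the refined estimator and $L=L'$. Now $\kappa w(\kappa)^2=\delta_0n/6$, so $\kappa^{-2s}\le C(\psi_X+1/n)$. By Lemma 5.4, (9) is at most

$$C\psi_Xe^{-cr}+Ce^{Cr^2}(n^{-1/2}+\psi_Y)=C\psi_X\big(e^{-cr}+e^{Cr^2}/D'\big).$$

Choose the largest $r$ with $e^{Cr^2}\le\sqrt{D'}$. This gives $C\psi_Xe^{-c\sqrt{\log D'}}$. $\square$

### 5.2. Proof of Theorem 3.1: lower bounds

We use Le Cam's method [19, Chapter 2]. Suppose that $\sigma_\varepsilon^2$ is constant under each of two priors, and that the two values differ by $\Delta$. If the laws of the data are within $1/2$ in total variation, the risk is at least $c\Delta$.

Write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. For covariance matrices $\Sigma,\Sigma'\ge\gamma I$, adding the divergences in both directions gives

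$$\mathrm{KL}\big(N(0,\Sigma),N(0,\Sigma')\big)\le\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\frac{\|\Sigma-\Sigma'\|_{HS}^2}{2\gamma^2}. \tag{10}$$

Measurement errors are standard normal unless stated otherwise.

**The terms $n^{-1/2}$ and $\psi_Y$.** Take $S=0$ and a fixed Gaussian law for $X$. Let $\varepsilon$ be a Gaussian multiple of $\varphi_1$, with variance $1/2$ or $1/2+cn^{-1/2}$. This gives the bound $cn^{-1/2}$ in both classes, even if $Y$ is fully observed.

In $\mathcal P_2$, let $L=\lceil\psi_Y^{-1/(2u)}\rceil$ and $\Delta=c\psi_Y$. Under one hypothesis, $\varepsilon=0$ and $\operatorname{Var}e'=1+\Delta$. Under the other, $\varepsilon$ is Gaussian with $\Gamma_\varepsilon=(\Delta/L)(\Pi_{2L}-\Pi_L)$, and $\operatorname{Var}e'=1$. Compare the two covariance matrices of $(Z'_q)_q$ given the times. By the conditions on the basis, each entry of their difference has mean square at most $\Delta^2/L$. By (10), the total divergence is at most $np^2\Delta^2/L\le c^2$. This gives the bound $c\psi_Y$.

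**A contraction lemma.** The two remaining terms rest on the following fact.

**Lemma 5.6.** *Let $\Theta$ be uniform on the unit sphere of $\mathbb R^N$, $N\ge3$. Let $\mathcal D$ and $W$ be random elements such that, given $(\Theta,\mathcal D)$, $W$ has law $\mathbb Q_\Theta$. If $\mathrm{KL}(\mathbb Q_z,\mathbb Q_{z'})\le J|z-z'|^2$ for all unit vectors $z,z'$, then*

$$I(\mathcal D;W)\le\frac{2J}{N-2}\,I(\mathcal D;\Theta).$$

*Proof:* Let $\pi$ be the uniform law and $\pi_{\mathcal D}$ the law of $\Theta$ given $\mathcal D$. The sphere has Ricci curvature $N-2$. It therefore satisfies Talagrand's inequality $\mathcal W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi',\pi)/(N-2)$ for every law $\pi'$, where $\mathcal W_2$ is the quadratic transport distance [17]. Joint convexity of relative entropy, applied along an optimal coupling, gives

$$\mathrm{KL}\Big(\int\mathbb Q_z\,\pi_{\mathcal D}(dz),\int\mathbb Q_z\,\pi(dz)\Big)\le J\,\mathcal W_2^2(\pi_{\mathcal D},\pi)\le\frac{2J}{N-2}\mathrm{KL}(\pi_{\mathcal D},\pi).$$

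Take the expectation over $\mathcal D$. $\square$

**The two priors.** Fix integers $r\ge0$, $d$ and $L$, with $dL\ge3$ and either $r=0$ or $L=1$. Put $k=(r+1)d$, and cut $\{k+1,\dots,2k\}$ into blocks of size $d$, numbered $h=0,\dots,r$. Set

$$b=(a_+-a_-)/4,\qquad\lambda=c_1/L,\qquad\tau^2=c_2\min(k^{-2s},L^{-2u}),$$

where $c_1$ and $c_2\le c_1/2$ are small constants. Thus $\tau^2\le\lambda/2$.

Let $\Theta_0$ be uniform among $L\times d$ matrices of unit Hilbert–Schmidt norm. Independently, let $O_1,\dots,O_r$ be independent Haar orthogonal $d\times d$ matrices. Put $O_0=I$ and $\Theta_h=\Theta_{h-1}O_h^\top$. These parameters are common to all subjects. The two priors correspond to a sign $\omega=\pm1$.

For each subject, draw independent standard Gaussian vectors $g_0,\dots,g_{r+1}\in\mathbb R^d$ and $\tilde g_0,\tilde g_1\in\mathbb R^L$. To form $\xi$, start from independent $N(0,a_-)$ coordinates and add $\sqrt b\,(O_hg_h+g_{h+1})$ on block $h$. Let $Y$ have coordinates $y_0+y_1$ on $\varphi_{L+1},\dots,\varphi_{2L}$ and zero elsewhere, where

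$$y_0=\tau\Theta_0g_0+(\lambda I-\tau^2\Theta_0\Theta_0^\top)^{1/2}\tilde g_0,\qquad
y_1=\omega\tau\Theta_rg_{r+1}+(\lambda I-\tau^2\Theta_r\Theta_r^\top)^{1/2}\tilde g_1.$$

Given the parameters, $(X,Y)$ is Gaussian, so it satisfies (1).

Multiply block $h$ of $\xi$ by $(O_h\cdots O_0)^\top$. The covariance of the blocks becomes $\Omega\otimes I_d$, where $\Omega$ is tridiagonal with diagonal entries $a_-+2b$ and off-diagonal entries $b$. The spectrum of $\Omega$ lies in $[a_-,a_+]$, which gives (A.1). The covariance of $y_0+y_1$ with the rotated blocks is $\tau\sqrt b\,\Theta_0$ at block $0$ and $\omega\tau\sqrt b\,\Theta_0$ at block $r$. The two are added if $r=0$, and the other blocks contribute zero.

It follows that $\sum\theta_{lj}^2\le C\tau^2$, with support in $j\le2k$, $l\le2L$. Also $\operatorname{Var}\varepsilon(t)\le\operatorname{Var}Y(t)\le4c_1$. For small $c_1,c_2$, these laws belong to $\mathcal P_1$, and also to $\mathcal P_2$ if $L=1$. Moreover,

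$$\sigma_\varepsilon^2=2\lambda L-\tau^2b\big[(\Omega^{-1})_{00}+(\Omega^{-1})_{rr}+2\omega(\Omega^{-1})_{0r}\big].$$

Since $|(\Omega^{-1})_{0r}|=b^r/\det\Omega$, the two values differ by

$$\Delta\ge4\tau^2(b/a_+)^{r+1}. \tag{11}$$

**Lemma 5.7.** *Assume $kL\le n^{1-c}$. The total variation distance between the two laws of the data is at most $\sqrt{2\mathcal I}+o(1)$, where*

$$\mathcal I=\frac{4J_0^2}{dL-2}\Big(\frac{2J_1}{dL-2}\Big)^r,\qquad J_1=C(r+2)^2nm^2k^{-2\alpha}.$$

*One may take $J_0=Cnmp\,k^{-\alpha}\tau^2$ if $r=0$, and $J_0=C(r+2)^2nm\,k^{-\alpha}\tau^2$ if $L=1$.*

*Proof:* *Step 1: the times.* Let $\Phi_{ih}$ be the $m\times d$ matrix with entries $j^{-\alpha/2}\varphi_j(T_{iq})$, for $j$ in block $h$. Let $\Psi_i$ be the $p\times L$ matrix with entries $\varphi_{L+l}(T'_{iq})$. With probability $1-o(1)$, for all $h$, all vectors $z$ and all matrices $\Theta$,

$$\sum_i|\Phi_{ih}z|^2\le2nmk^{-\alpha}|z|^2,\qquad\sum_i\|\Psi_i\Theta\Phi_{i0}^\top\|_{HS}^2\le2nmp\,k^{-\alpha}\|\Theta\|_{HS}^2. \tag{12}$$

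Indeed, consider $n$ i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $\gamma$. Their average has norm above $2$ with probability at most $N(e/4)^{n/\gamma}$ [18, Theorem 1.1]. Apply this to each subject's normalized Gram matrix of $(\varphi_j)_{k<j\le2k}$, with $\gamma=2k$. Apply it also to the Kronecker product of that matrix with $\Psi_i^\top\Psi_i/p$, with $\gamma=4kL$. From now on we condition on times satisfying (12).

*Step 2: a more informative experiment.* Split each $e_{iq}$ into $r+2$ independent Gaussian shares of equal variance, and each $e'_{iq}$ into two. Reveal the following vectors for all subjects, each with its own share of error added:

- $\mathcal D_0$: the vectors $\sqrt b\,\Phi_{i0}g_0$ and $\Psi_iy_0$;
- $\mathcal D_h$, for $1\le h\le r$: the vector $\sqrt b\,(\Phi_{i,h-1}+\Phi_{ih}O_h)g_h$;
- $\mathcal D_{r+1}$: the vectors $\sqrt b\,\Phi_{ir}g_{r+1}$ and $\Psi_iy_1$.

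In the case $L=1$, reveal $y_0$ and $y_1$ themselves in place of their noisy samples. The data (2) can be generated from these pieces without knowing the parameters. Given the parameters, the pieces are independent. Their laws depend only on $\Theta_0$, on $O_h$ and on $\omega\Theta_r$ respectively.

*Step 3: the end pieces.* The covariance of $y_0$ is $\lambda I$. So replacing $\Theta_0=\Theta$ by $\Theta'$ changes only the cross-covariance in $\mathcal D_0$. The change is $\tau\sqrt b\,\Psi_i(\Theta-\Theta')\Phi_{i0}^\top$, without the factor $\Psi_i$ in the case $L=1$. All covariance matrices involved are at least $cI/(r+2)$. By (10) and (12), the divergence is at most $J_0\|\Theta-\Theta'\|_{HS}^2$. The same holds for $\mathcal D_{r+1}$. By convexity, with $\Theta'$ an independent copy of $\Theta_0$,

$$I(\Theta_0;\mathcal D_0)\le J_0\,\mathbb E\|\Theta_0-\Theta'\|_{HS}^2=2J_0.$$

*Step 4: the middle pieces.* Here $L=1$, and we regard $\Theta_h$ as a unit vector. Let $\mathbb Q_z$ be the joint law of $(O_hz,\mathcal D_h)$. Given unit vectors $z,z'$, choose a plane rotation $O'$ with $O'z'=z$. Then $\|I-O'\|_{HS}^2=2|z-z'|^2$.

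The matrix $O_hO'$ is Haar distributed and maps $z'$ to $O_hz$. Hence $\mathrm{KL}(\mathbb Q_z,\mathbb Q_{z'})$ is at most the average, over a Haar matrix $O$, of the divergence between the laws of $\mathcal D_h$ with parameters $O$ and $OO'$. For subject $i$, their covariances differ by $b\,\Phi_{ih}O(I-O')\Phi_{i,h-1}^\top$ plus its transpose. We have

$$\mathbb E_O\|\Phi_{ih}O(I-O')\Phi_{i,h-1}^\top\|_{HS}^2=\frac{\|\Phi_{ih}\|_{HS}^2}d\,\|(I-O')\Phi_{i,h-1}^\top\|_{HS}^2,$$

and $\|\Phi_{ih}\|_{HS}^2\le2mdk^{-\alpha}$. Summing over $i$ and using (10) and (12), we obtain $\mathrm{KL}(\mathbb Q_z,\mathbb Q_{z'})\le J_1|z-z'|^2$.

*Step 5: contraction along the chain.* The vector $\Theta_{h-1}$ is uniform and independent of $(O_h,\mathcal D_h)$. Hence $\Theta_h$ is uniform and independent of $\mathcal D_h$. The chain rule and Lemma 5.6 give

$$I(\Theta_h;\mathcal D_{\le h})=I(\Theta_h;\mathcal D_{<h}\mid\mathcal D_h)\le I\big((\Theta_h,\mathcal D_h);\mathcal D_{<h}\big)\le\frac{2J_1}{d-2}\,I(\Theta_{h-1};\mathcal D_{<h}).$$

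Iterate this $r$ times, then apply Lemma 5.6 to $\mathcal D_{r+1}$ with the constant $J_0$. In both cases $r=0$ and $L=1$, we get $I(\mathcal D_{\le r};\mathcal D_{r+1})\le\mathcal I$.

The marginal laws of $\mathcal D_{\le r}$ and of $\mathcal D_{r+1}$ do not depend on $\omega$. So both joint laws are within relative entropy $\mathcal I$ of the same product law. Pinsker's inequality concludes. $\square$

**The term $\psi_{XY}$.** We may assume $\psi_{XY}\ge n^{-1/2}$. Take $r=0$, $d=k=\lceil\psi_{XY}^{-1/(2s)}\rceil$ and $L=\lceil\psi_{XY}^{-1/(2u)}\rceil$. Then $kL\le4n^{1/(4s)+1/(4u)}\le n^{1-c}$, and

$$\mathcal I\le Cc_2^2(nmp)^2\psi_{XY}^{2+2\mu+2\nu}=Cc_2^2.$$

For small $c_2$, Lemma 5.7 and (11) give $\mathcal R(\mathcal P_1)\ge c\psi_{XY}$.

**The term $\psi_X$.** If $D$ is below a fixed constant, the bound $cn^{-1/2}$ suffices. Otherwise put $\kappa_*=(nm^2)^{1/(2\alpha+1)}$, so that $\psi_X=\kappa_*^{-2s}$ and $\kappa_*\le n^{1/(4s)}$. Take

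$$L=1,\qquad r=\lceil\sqrt{\log D}\rceil,\qquad d=\lceil e^r\kappa_*\rceil.$$

Then $k\le n^{1-c}$ and $nm^2k^{-2\alpha}/d\le e^{-(2\alpha+1)r}$. Since $2\alpha+1>3$ and $r$ is large,

$$\frac{2J_1}{d-2}\le e^{-3r},\qquad\frac{4J_0^2}{d-2}\le Cn\tau^4\le CD^2.$$

Thus $\mathcal I\le CD^2e^{-3r^2}\le C/D$, which is small. By (11), $\Delta\ge\psi_Xe^{-Cr}$. This gives the last term in both classes and completes the proof of Theorem 3.1. $\square$

### 5.3. Proof of Theorem 3.2

Use the basic estimator with $\delta=\delta_0$. Estimate the entry $(l,l')$ by $\hat\Gamma_\varepsilon(\varphi_l,\varphi_{l'})$ if $ll'\le L$, and by zero otherwise. By positivity of $\Gamma_\varepsilon$ and (A.5), the squares of the omitted entries sum to at most $K^2L^{-2u}$.

Let $\gamma_l=\mathcal N(Y_l)^2$, so that $\sum_l\gamma_l\le C$. Given $Y$, the variable $\hat Y(\varphi_l)-Y_l$ is an average of $p$ centered i.i.d. terms. Its fourth moment is therefore $O(p^{-2})$, and $\mathcal N(\hat Y(\varphi_l))^2\le C(\gamma_l+1/p)$.

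By Lemma 5.4, a retained entry has the same bias as with the responses $Y_l,Y_{l'}$. Its squared bias is thus at most $C(\psi_X+1/n)^2\gamma_l\gamma_{l'}$. By Lemmas 5.1 and 5.4, its variance is at most $C(\gamma_l+1/p)(\gamma_{l'}+1/p)/n$. The mean square error is at most

$$C\Big(\psi_X^2+L^{-2u}+\frac1n\Big[1+\frac Lp+\frac{L\log(eL)}{p^2}\Big]\Big).$$

The choice $L=\lceil(np/\log n)^{1/(2u+1)}\rceil$ gives the upper bound.

In the constructions of Section 5.2 for $n^{-1/2}$ and $\psi_X$, $\Gamma_\varepsilon$ equals $\sigma_\varepsilon^2$ times a fixed projection of rank one. These two lower bounds therefore carry over.

For the remaining term, take $S=0$ and $\varepsilon=c\,g\,(\varphi_1+f)$, with $g$ standard normal and

$$f=L^{-u-1/2}\sum_{L<l\le2L}\pm\varphi_l,\qquad L=\lceil(np)^{1/(2u+1)}\rceil.$$

For small $c$ these laws lie in $\mathcal P_2$, and $\Gamma_\varepsilon\varphi_1=c^2(\varphi_1+f)$. Even if the $g_i$ are revealed, changing one sign gives a divergence of at most $2c^2npL^{-2u-1}\le2c^2$. Assouad's lemma [19, Chapter 2] gives a risk of order at least $L^{-u}$. $\square$

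### 5.4. Proof of Theorem 3.3

At $k=n^{1/(4s)}$ we have $kw(k)^2\le2n^{1/(4s)}+2n^\mu/m^2=o(n)$. We can therefore choose $\delta\to0$ so that $\kappa^{-2s}=o(n^{-1/2})$. Since $w(\kappa)\le\sqrt n$, we also have $w(\kappa)\kappa^{-2s}\to0$.

The norms $\mathcal N(\hat Y(f))$ and $\mathcal N(\hat Y(g))$ are bounded uniformly in $p$. Lemma 5.4 gives $\|R\|_2=o(n^{-1/2})$, which is the stated expansion.

Given the curves, $\Xi$ has mean $\langle\varepsilon,f\rangle\langle\varepsilon,g\rangle$. By (5), its expected conditional variance is $O(1/m+1/p)$. Both limits now follow from the classical central limit theorem. Finally, by (7) and (8), each summand of $\hat\Gamma_\varepsilon(f,g)$ differs from $\Xi_i$ by $o(1)$ in mean square. The law of large numbers gives the consistency of their empirical variance. $\square$
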